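# Gradient Estimation Using Unequally Replicated Lagrange Polynomials: Minimax Bounds Uniform in the Order

Claude

*Autonomous unpublished manuscript*

**Abstract** The gradient of a function of $n$ variables is to be estimated from $B\ge 2dn$ evaluations with Gaussian noise of known variance $\sigma^2$. The directional derivatives of order $2d$ have a known bound $M$ on $\mathbb R^n$. We prove that the minimax mean squared error over all sequential procedures equals
$$\Phi=nM^{1/d}\Big(\frac{n\sigma^2}{B-2dn+1}\Big)^{1-\frac1{2d}}$$
up to a factor that depends on $n$ only. Lagrange interpolation with unequal replication attains this order. It improves on the equally replicated scheme of Brekelmans et al. by a factor of order $d$ whenever that scheme has at least two replicates. For fixed $n$ we also obtain exact constants. The minimax error is asymptotic to $\Phi$ if $d$ and $B/d$ tend to infinity. If only the Taylor remainder is bounded, it is asymptotic to $4e^2\pi^{-2}\Phi$ as soon as $d$ and $B-2dn$ tend to infinity. Finally, we find the exact asymptotic error for classes of infinitely differentiable functions whose derivative bounds satisfy a monotonicity condition.

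**Keywords** Gradient estimation · Lagrange interpolation · Minimax mean squared error · Sequential design

## 1 Introduction

We consider the estimation of $\nabla f(0)$ for a function $f:\mathbb R^n\to\mathbb R$ that is available only through noisy evaluations. Such estimates drive many methods for simulation-based optimization. A smooth function permits a difference formula of high order, but each additional gridpoint uses evaluations that could have been spent on replication. We ask what accuracy a given budget allows, without assuming that the budget is large compared with the order.

Brekelmans, Driessen, Hamers and den Hertog (Ref. [1]) estimate a partial derivative by interpolating at $2d$ points of an equidistant grid, each evaluated $N$ times. Their Theorem 3.1 gives the error bound
$$C_3(d)\,M^{1/d}\sigma^{2-1/d}N^{-1+\frac1{2d}},\tag{1}$$
where $M$ bounds the derivative of order $2d$ and $\sigma^2$ is the noise variance. The constants $C_3(d)$ are bounded, unlike those of Glynn (Ref. [2]).

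Unequal spacing and replication have a long history. Replication proportional to the absolute weights goes back to Elfving (Ref. [3]). Optimal designs for a derivative, described by Chebyshev polynomials, were found by Fabian (Ref. [4]), Murty and Studden (Ref. [5]), and Erickson, Fabian and Mařík (Ref. [6]). These works concern linear estimates and treat the replication fractions as real numbers. Our upper bounds are versions of such designs with integer replication.

Lower bounds for nonlinear procedures are known at a fixed order. Lam, Li and Zhang (Ref. [7]) show that central differences have the optimal rate under a third-order Taylor condition. In the related problem of strongly convex optimization, the rate of Akhavan et al. (Ref. [8]) was recently proved optimal in both budget and dimension (Refs. [9, 10]), with constants that depend on the order. Exact constants for analytic functions are known when the observation scheme is given (Ref. [11]). We know of no earlier result that determines the minimax error jointly in the order and the budget.

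Theorem 4.1 does so for every fixed dimension and Gaussian noise. For one partial derivative and the budget $B=2dN$ of Ref. [1], it replaces (1) by
$$\frac{e^2}{4}\,M^{1/d}\sigma^{2-1/d}\big(2d(N-1)+1\big)^{-1+\frac1{2d}}.\tag{2}$$
It also shows that no procedure improves (2) by more than an absolute factor, for any $d$ and $N$. The main work is this lower bound. It says that about $2d$ evaluations per dimension are lost for the purpose of noise reduction, even if points are chosen sequentially, at random and off the coordinate axes. When only the Taylor remainder is bounded, which is all that the bias estimate in Ref. [1] requires, we obtain the exact constant as $d$ and $B-2dn$ tend to infinity. Under the derivative bound we obtain it as $d$ and $B/d$ tend to infinity.

Section 2 gives the model and the estimates. Section 3 shows how much of a design is used up in eliminating polynomials. Section 4 turns this into a lower bound and proves the main theorem. Section 5 treats infinitely differentiable functions, and Sect. 6 compares the results with the equidistant scheme.

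## 2 Gradient Estimation Using Unequally Replicated Gridpoints

In this section we describe the estimates and bound their mean squared error.

Throughout, $m=2d$, $|\cdot|$ is the Euclidean norm, $\Pi_t$ is the space of real polynomials of degree at most $t$, and $T_l$ is the Chebyshev polynomial of degree $l$. We use two classes of functions on $\mathbb R^n$, with $M>0$.

- $\mathcal W_m(M)$ consists of the $f\in C^m$ with $|\frac{d^m}{dt^m}f(x+tu)|\le M$ for all $x$, $t$ and unit vectors $u$.
- $\mathcal T_m(M)$ consists of the continuous $f$ for which some $p\in\Pi_{m-1}$ satisfies $|f(x)-p(x)|\le M|x|^m/m!$ for all $x$ (cf. Refs. [7, 12]).

By Taylor's theorem, $\mathcal W_m(M)\subset\mathcal T_m(M)$.

A *procedure* observes $Y_i=f(x_i)+\epsilon_i$ for $i=1,\dots,B$ and returns an estimate $\hat g$. The errors are independent $N(0,\sigma^2)$ with $\sigma>0$. Each $x_i\in\mathbb R^n$, and finally $\hat g$, is a measurable function of the earlier observations and an independent random seed. For a class $\mathcal F$, put
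$$R(\mathcal F,B)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F}E|\hat g-\nabla f(0)|^2.$$
We assume $B\ge nm$ and write
$$s=B-nm+1,\qquad \Phi=nM^{2/m}(n\sigma^2/s)^{1-1/m}.$$
The bounds in this section need only uncorrelated errors with mean zero and variance at most $\sigma^2$.

Let $b=\lfloor B/n\rfloor$, and let $K$ be even with $m\le K\le b$. Take $K$ distinct nonzero gridpoints $t_j$, symmetric about zero, with Lagrange functions $l_j$. Define
$$a_j=l_j'(0),\qquad A=\sum_j|a_j|,\qquad r=b-K+1,\qquad N_j=\lceil r|a_j|/A\rceil.$$
Since $\sum_jN_j<r+K$, we have $\sum_jN_j\le b$. Let $\bar Y_{ij}$ be the average of $N_j$ evaluations at $ht_je_i$, where $e_i$ is the $i$-th unit vector and $h>0$. Our estimate is
$$\hat g_i=\frac1h\sum_ja_j\bar Y_{ij},\qquad i=1,\dots,n.\tag{3}$$

**Lemma 2.1** *Suppose that the bias of each $\hat g_i$ is at most $\beta Mh^{m-1}$ in absolute value. If $h^{2m}=\sigma^2A^2/((m-1)r\beta^2M^2)$, then*
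$$E|\hat g-\nabla f(0)|^2\le n\kappa_m(\beta M)^{2/m}(\sigma^2A^2/r)^{1-1/m},\qquad \kappa_m=m(m-1)^{-1+1/m}.$$

*Proof* The variance of $\hat g_i$ is at most $\sigma^2h^{-2}\sum_ja_j^2/N_j\le\sigma^2A^2/(rh^2)$. Add the squared bias and substitute $h$. □

The polynomial $\omega(t)=\prod_j(t-t_j)$ is even, so $a_j=-\omega(0)/(t_j^2\omega'(t_j))$. The weights are therefore nonzero and alternate in sign. Consequently, every $P\in\Pi_{K-1}$ that alternates in sign on the grid satisfies
$$\sum_j|a_j|\,|P(t_j)|=|P'(0)|.\tag{4}$$
We first apply this to the Chebyshev grid.

**Lemma 2.2** *Let $t_j=\cos(j\pi/(K-1))$ for $0\le j<K$. Then $A=K-1$. On $\mathcal W_m(M)$ one may take*

(i) *$\beta=2^{2-m}/m!$ if $K=m$;*

(ii) *$\beta=K(K-m)^{2-m}$ if $K>m\ge4$.*

*Proof* Equation (4) with $P=T_{K-1}$ gives $A$. Put $\phi(t)=f(hte_i)$, so that $|\phi^{(m)}|\le Mh^m$.

(i) The interpolation error is $\omega(t)\phi[t_0,\dots,t_{m-1},t]$, and its derivative at zero is $\omega(0)\phi[t_0,\dots,t_{m-1},0,0]$. As $t_0-t_{m-1}=2$, this divided difference is half the difference of two divided differences of order $m$. It is thus bounded by $Mh^m/m!$. Finally, $\omega(t)=2^{2-m}(t^2-1)T_{m-1}'(t)/(m-1)$, so $|\omega(0)|=2^{2-m}$.

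(ii) A $C^\nu$ function on $[-1,1]$ whose $\nu$-th derivative has variation $V$ is uniformly within $2V/(\pi\nu(k-\nu)^\nu)$ of $\Pi_k$, for $k>\nu\ge1$ (Ref. [13], Theorem 7.2). Apply this to $\phi'$ with $\nu=m-2$ and $k=K-2$, and integrate. We obtain $p\in\Pi_{K-1}$ with $p(0)=\phi(0)$ such that $|\phi'-p'|$ and $|\phi-p|$ are at most $Mh^m(K-m)^{2-m}$ on $[-1,1]$. The formula is exact for $p$, so its error for $\phi$ is at most $A+1=K$ times this bound. □

The class $\mathcal T_m(M)$ calls for another grid. We build it from the Butterworth polynomials (Ref. [14]), using the classical phase construction of weighted Chebyshev polynomials due to Bernstein and Szegő. For even $k\ge2$, let $\zeta_j=e^{\mathrm i\pi(2j-1)/(2k)}$, $1\le j\le k$, be the zeros of $1+t^{2k}$ in the upper half plane. For real $t$, write
$$\prod_{j=1}^k(1-t/\zeta_j)=\sqrt{1+t^{2k}}\;e^{\mathrm i\varphi_k(t)},\qquad\varphi_k(0)=0,$$
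with $\varphi_k$ continuous. Then
$$\varphi_k'(t)=\sum_j\frac{\operatorname{Im}\zeta_j}{|t-\zeta_j|^2},\qquad \lambda_k:=\varphi_k'(0)=\frac1{\sin(\pi/2k)}\le k.\tag{5}$$
The function $\varphi_k$ is odd and increases from $-k\pi/2$ to $k\pi/2$. The imaginary part of the product,
$$P_k(t)=\sqrt{1+t^{2k}}\,\sin\varphi_k(t),$$
is an odd polynomial in $\Pi_{k-1}$ with $P_k'(0)=\lambda_k$.

**Lemma 2.3** *Let $K=m$, and let the gridpoints be the $m$ zeros of $\cos\varphi_m$. Then $A\le\lambda_m$, and on $\mathcal T_m(M)$ one may take $\beta=\lambda_m/m!$.*

*Proof* Equation (4) with $P=P_m$ gives $\sum_j|a_j|(1+t_j^{2m})^{1/2}=\lambda_m$. This bounds both $A$ and $\sum_j|a_j||t_j|^m$. The bias is at most $Mh^{m-1}\sum_j|a_j||t_j|^m/m!$. □

**Theorem 2.1** *The estimate (3) achieves a mean squared error of at most*

(i) *$\frac{e^2}{4}\Phi$ on $\mathcal W_m(M)$, with the grid of Lemma 2.2 and $K=m$;*

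(ii) *$\frac{4e^2}{\pi^2}\Phi$ on $\mathcal T_m(M)$, with the grid of Lemma 2.3;*

(iii) *$(1+o(1))\Phi$ on $\mathcal W_m(M)$ if $m\to\infty$ and $b/m\to\infty$, with the grid of Lemma 2.2 and $K=m\min\{m,\lfloor\sqrt{b/m}\rfloor\}$.*

*Proof* For $K=m$ we have $r\ge s/n$. The inequalities $m!\ge\sqrt{2\pi m}(m/e)^m$ and $(m/(m-1))^{m-1}\le e$ give
$$\kappa_m(m!)^{-2/m}\le \frac{e^2}{m^2}\Big(\frac e{2\pi}\Big)^{1/m}\le\frac{e^2}{m^2}\,2^{-1/m}.$$
Part (i) now follows from Lemma 2.1, because $16(m-1)^{2m-2}\le m^{2m}$. For (ii), use $\sin y\ge ye^{-y^2/4}$ on $[0,1]$, which yields $\lambda_m^2\le(2m/\pi)^22^{1/m}$.

In (iii) we have $K/m\to\infty$, $K/b\to0$ and $K^{1/m}\to1$. Hence $\beta^{2/m}A^{2-2/m}\to1$, $\kappa_m\to1$ and $r\sim s/n$. □

## 3 Gridpoints Needed to Eliminate Polynomials

Both classes are invariant under addition of $\Pi_{m-1}$. In this section we show that this freedom can hide a change in the gradient from about $nm$ of the evaluations, wherever they are placed.

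A *profile* is a continuous odd function $\psi:\mathbb R\to[-1,1]$ of finite total variation $V$, with $\psi'(0)=1$ and $\psi(t)\to0$ as $t\to\infty$. Its vector field is
$$F(x)=\psi(|x|)\,x/|x|,\qquad F(0)=0.$$
The Jacobian of $F$ at zero is the identity. Call a field $H=\alpha F+Q$ *admissible* if $\alpha\in\{0,1\}$, $Q\in(\Pi_{m-1})^n$ and $\operatorname{div}H(0)=n$. For a design $\mathbf x=(x_1,\dots,x_B)$, with repetitions allowed, put
$$S_\psi(\mathbf x)=\inf\Big\{\sum_{i=1}^B|H(x_i)|^2:\ H\text{ admissible}\Big\}.$$
Taking $H=F$ gives $S_\psi(\mathbf x)\le B$. Our aim is to replace $B$ by approximately $s$. We begin with an inequality on the line.

**Lemma 3.1** *Let $q\ge m-3$, and let $t_1,\dots,t_q$ be nonzero reals, not necessarily distinct. If real numbers $c_i$ satisfy $\sum_ic_it_i^j=0$ for $2\le j\le m-1$, then*
$$\Big(\sum_ic_i\psi(t_i)\Big)^2\le(q-m+3+V)\sum_ic_i^2.$$

*Proof* Put $W(t)=\sum_{t_i>t}c_i$ for $t>0$ and $W(t)=\sum_{t_i<t}c_i$ for $t<0$. If $W$ vanishes almost everywhere, the left side is zero. Otherwise,
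$$\int W(t)|t|\,t^j\,dt=\frac1{j+2}\sum_ic_it_i^{j+2}=0,\qquad 0\le j\le m-3,$$
forces $W$ to change sign at least $m-2$ times. The numbers $k_+$ and $k_-$ of sign changes within the two half lines therefore satisfy $k_++k_-\ge m-3$.

Suppose there are $p\ge1$ positive points, and label them $t_1\le\dots\le t_p$. Put $W_i=c_i+\dots+c_p$ and $W_{p+1}=0$. Call $i$ a *crossing* if $W_iW_{i+1}\le0$. The index $p$ is a crossing, and there are at least $k_+$ others.

At each crossing, split $c_i$ into a left piece $W_i$ and a right piece $-W_{i+1}$, omitting the latter for $i=p$. This does not increase the sum of the squared coefficients. Cutting between the pieces divides the coefficients into blocks. The first block contains one piece. Every later block has the form
$$-W_{i+1},\ c_{i+1},\dots,c_{i'-1},\ W_{i'},$$
where $i<i'$ are consecutive crossings, and its sum is zero.

In such a block we may subtract from $\psi$ its midrange on $[t_i,t_{i'}]$ without changing $\sum c_i\psi(t_i)$. If $o\le2$ is the oscillation of $\psi$ on that interval, the new values are bounded by $o/2\le1$. The squared values at the two pieces add up to at most $o^2/2\le o$. Over all blocks, the squared values thus add up to at most
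$$(p-k_+-1)+1+V_+,$$
where $V_+$ is the variation of $\psi$ on $(0,\infty)$. The bound $p-k_++V_+$ is also valid when $p=0$. Treat the negative points in the same way and apply the Cauchy–Schwarz inequality. □

For budgets close to $nm$, a formula that is exact on $\Pi_{m-1}$ must be supported on $n$ lines through the origin, so that Lemma 3.1 applies. The dimension count that shows this is of the kind used for Waring ranks in Ref. [15].

**Lemma 3.2** *If $s\le m-n-2$, then every design satisfies $S_\psi(\mathbf x)\le s+n(3+V)$.*

*Proof* Call $w=(w_i)\in(\mathbb R^n)^B$ *exact* if $\sum_iw_ip(x_i)=\nabla p(0)$ for all $p\in\Pi_{m-1}$. Equivalently, $\sum_i\langle w_i,Q(x_i)\rangle=\operatorname{div}Q(0)$ for all $Q\in(\Pi_{m-1})^n$. If no exact $w$ exists, some $Q$ with $\operatorname{div}Q(0)=n$ vanishes on the design, and $S_\psi(\mathbf x)=0$.

So let $w$ be exact. We claim that
$$\Big(\sum_i\langle w_i,F(x_i)\rangle\Big)^2\le\big(s+n(3+V)\big)\sum_i|w_i|^2.\tag{6}$$
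Discard the origin and every location whose weights add up to zero. Let $X$ be the set of remaining locations, and choose a linear form $\ell$ without zeros on $X$. For $1\le t\le m-1$, define
$$U_t=\{p|_X:p\in\Pi_t,\ p(0)=0\},\qquad Z_t=\{p|_X:p\in\Pi_t,\ p(0)=0,\ \nabla p(0)=0\}.$$
By exactness, $p|_X\mapsto\nabla p(0)$ is a well-defined map of $U_t$ onto $\mathbb R^n$ with kernel $Z_t$. Thus $\dim U_t=\dim Z_t+n$ and $\dim U_1=n$. Moreover, $\ell U_{t-1}\subset Z_t$. If this inclusion were strict for all $t=2,\dots,m-1$, then
$$|X|\ge\dim U_{m-1}\ge n+(n+1)(m-2)>B,$$
which is impossible. Hence $Z_t=\ell U_{t-1}$ for some $t$.

For any linear form $\ell'$ we have $\ell'U_{t-1}\subset Z_t$, so $U_{t-1}$ is invariant under multiplication by $\ell'/\ell$. These quotients are constant on lines through the origin and separate such lines. The indicator $1_L$ of any such line $L$ is therefore, on $X$, a polynomial in the quotients. It follows that $U_{t-1}$ and $Z_t$ are invariant under multiplication by $1_L$. So is $Z_{m-1}$, since it is spanned by the products of $Z_t$ with $\Pi_{m-1-t}$. In particular, $1_L\ell^j\in Z_{m-1}$, and hence
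$$\sum_{x_i\in L\cap X}w_i\,\ell(x_i)^j=0,\qquad 2\le j\le m-1.$$

By the Vandermonde determinant, a line through the origin that meets $X$ contains at least $m-1$ points of $X$. Since $X$ spans $\mathbb R^n$ and $B<(n+1)(m-1)$, there are exactly $n$ such lines. On one of them, with unit direction $u$, write $x_i=t_iu$. Then $\langle w_i,F(x_i)\rangle=\langle w_i,u\rangle\psi(t_i)$. Lemma 3.1 on each line, followed by Cauchy–Schwarz over the lines, proves (6).

Finally, let $w^*$ be the residual of $(F(x_i))_i$ after orthogonal projection onto
$$\{(Q(x_i))_i:\ Q\in(\Pi_{m-1})^n,\ \operatorname{div}Q(0)=0\}.$$
The functional $Q\mapsto\sum_i\langle w_i^*,Q(x_i)\rangle$ is a multiple of $\operatorname{div}Q(0)$. For all small $\eta\ne0$, the vector $w^*+\eta w$ is thus a multiple of an exact vector. By continuity, (6) holds for $w^*$. Its left side is then $(\sum_i|w_i^*|^2)^2$, so $\sum_i|w_i^*|^2\le s+n(3+V)$. The $w_i^*$ are the values of an admissible field, which proves the lemma. □

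Larger budgets need a different argument. We will remove distant points by hyperplanes, up to $n$ points at a time. The next lemma supplies the grouping. Write $\operatorname{Gr}(I)$ for the Gram determinant of $(u_i)_{i\in I}$, with $\operatorname{Gr}(\emptyset)=1$.

**Lemma 3.3** *Let unit vectors $u_1,\dots,u_q\in\mathbb R^n$ satisfy $\sum_iu_iu_i^T\preceq k\,\mathrm{Id}$, where $k$ is a positive integer. Then the indices can be partitioned into possibly empty sets $I_1,\dots,I_k$ with $\prod_j\operatorname{Gr}(I_j)\ge e^{-q}$.*

*Proof* We use Gurvits' inequality (Ref. [16]) in the following form, a special case of Theorem 1.1 in Ref. [17]. Let a polynomial $P(z_1,\dots,z_q)$ have nonnegative coefficients and no zero with all $\operatorname{Im}z_i>0$. Then its coefficient of $z_1\cdots z_q$ is at least $e^{-q}\inf_{z>0}P(z)/(z_1\cdots z_q)$.

Take
$$P(z)=\det\Big(\mathrm{Id}+\frac1k\sum_iz_iu_iu_i^T\Big)^k=\Big(\sum_Ik^{-|I|}\operatorname{Gr}(I)\prod_{i\in I}z_i\Big)^k.$$
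The coefficient in question is the average of $\prod_j\operatorname{Gr}(I_j)$ over all $k^q$ ordered partitions. Suppose that all $\operatorname{Im}z_i>0$ and that $v$ lies in the kernel of the matrix. The imaginary part of its quadratic form gives $u_i^Tv=0$ for all $i$, and then $v=0$. So $P$ satisfies the hypotheses.

For $z>0$, let $v_j$ be an orthonormal eigenbasis of the matrix, and put $p_{ij}=\langle u_i,v_j\rangle^2/k$. Then $\sum_ip_{ij}\le1$ and $\sum_jp_{ij}=1/k$. By concavity,
$$\log P(z)=k\sum_j\log\Big(1+\sum_ip_{ij}z_i\Big)\ge\sum_i\log(1+z_i).$$
The infimum is therefore at least one. □

The following lemma shows that a design either has nearly $nm$ points away from the origin, or fails to control the gradient of some polynomial. Its first step is a regularized form of Forster's normalization (Ref. [18]).

**Lemma 3.4** *Let $0<\eta<1/6$. There is $c=c(n,\eta)>0$ such that, for $m\ge4/\eta$ and any $z_1,\dots,z_B\in\mathbb R^n$, at least one of the following holds:*

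(i) $\sum_i|z_i|^2/(1+|z_i|^2)\ge(1-6\eta)nm$;

(ii) *some $p\in\Pi_{m-1}$ satisfies $|\nabla p(0)|\ge cm$ and $|p(z_i)|\le1$ for all $i$.*

*Proof* Put $k_0=(1-6\eta)m$, and minimize
$$\sum_i\log(1+z_i^TCz_i)-k_0\log\det C$$
over symmetric matrices with $0\prec C\preceq\mathrm{Id}$. A minimizer exists, because the expression tends to infinity as $\det C\to0$. Let $y_i=C^{1/2}z_i$. Differentiating along $C^{1/2}(\mathrm{Id}-tuu^T)C^{1/2}$ for unit $u$ and small $t\ge0$ gives
$$\sum_i\frac{y_iy_i^T}{1+|y_i|^2}\preceq k_0\,\mathrm{Id}.\tag{7}$$
If all eigenvalues of $C$ are below one, small negative $t$ is also feasible and (7) is an equality. Taking traces and using $|y_i|\le|z_i|$ gives (i). We may thus assume that $Cu_0=u_0$ for a unit vector $u_0$.

Put
$$\gamma=e^{-2n^2/\eta},\qquad \Gamma=\eta^{-1}(n^n/\gamma)^{1/2},\qquad J=\lceil4n/\eta\rceil.$$
By (7), at most $2nm$ points have $|y_i|\ge1$. Hence, for some $\rho\in\{1,\Gamma,\dots,\Gamma^{J-1}\}$, the shell $\rho<|y|\le\Gamma\rho$ contains at most $\eta m/2$ points.

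The directions $u_i=y_i/|y_i|$ of the points beyond this shell satisfy
$$\sum u_iu_i^T\preceq(1+\Gamma^{-2})k_0\,\mathrm{Id}\preceq k\,\mathrm{Id},\qquad k=\lfloor(1-5\eta)m\rfloor.$$
In particular, there are at most $nm$ of them. Partition them by Lemma 3.3. Each group is linearly independent, so it has at most $n$ members. Since all Gram determinants are at most one, at most $\eta m/(2n)$ groups have determinant below $\gamma$. Those groups contain at most $\eta m/2$ points.

In any other nonempty group, the least eigenvalue of the Gram matrix is at least $\gamma/n^{n-1}$. The equations $\langle v,u_i\rangle=1/|y_i|$ for that group therefore have a solution with
$$|v|^2\le\frac{n^n}{\gamma\Gamma^2\rho^2}=\frac{\eta^2}{\rho^2}.$$
For each of the at most $\eta m$ remaining points with $|y_i|>\rho$, take $v=y_i/|y_i|^2$.

We have obtained at most $(1-4\eta)m$ vectors $v_j$, all of length at most $1/\rho$. The hyperplanes $\langle v_j,y\rangle=1$ cover all $y_i$ with $|y_i|>\rho$, and $\bar v=\sum_jv_j$ satisfies $|\bar v|\le2\eta m/\rho$. With $\nu=\lceil2\eta m\rceil$, define
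$$p_0(y)=\Big(1+\frac{\langle\bar v,y\rangle}{\nu}\Big)^\nu\prod_j\big(1-\langle v_j,y\rangle\big).$$
For $|y|\le\rho$ the linear factors are nonnegative and have arithmetic mean one, so $0\le p_0(y)\le1$. At all $y_i$ outside this ball, $p_0$ vanishes.

Let $l$ be odd with $\eta m\le l\le\eta m+2$, and put
$$p(z)=p_0(C^{1/2}z)\,T_l(\langle u_0,z\rangle/\rho).$$
Its degree is at most $(1-\eta)m+3\le m-1$. Since $\langle u_0,z_i\rangle=\langle u_0,y_i\rangle$, we have $|p(z_i)|\le1$ for all $i$. Finally, $|\nabla p(0)|=l/\rho\ge\eta\Gamma^{-J}m$, which proves (ii). □

## 4 Sequential Procedures and the Minimal Mean Squared Error

In this section we convert bounds on $S_\psi$ into lower bounds for all procedures. The fields of Sect. 3 depend on the design, which is known only after sampling. We therefore use a variant of the van Trees inequality (Ref. [19]) in which the direction of differentiation depends on the data.

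**Lemma 4.1** *Let $G_0,\dots,G_J:\mathbb R^n\to\mathbb R^n$ be continuous and differentiable at zero, and let $\gamma_0,\dots,\gamma_J>0$. Suppose that for every design there is $\xi\in\{0,1\}^{J+1}$ such that $H=\sum_j\xi_jG_j$ satisfies*
$$\operatorname{div}H(0)=\Delta,\qquad\sum_i|H(x_i)|^2\le S.$$
*Then, on the functions $f_\theta=\sum_j\langle\theta_j,G_j\rangle$ with $\theta_j\in[-\gamma_j,\gamma_j]^n$, every procedure has worst-case mean squared error at least*
$$\frac{\Delta^2}{S/\sigma^2+n\pi^2\sum_j\gamma_j^{-2}}.$$

*Proof* Give the coordinates $\theta_{jk}$ independent prior densities $\gamma_j^{-1}\cos^2(\pi t/2\gamma_j)$. It suffices to bound the Bayes risk for each value of the random seed. The design and the estimate are then functions of $Y=(Y_1,\dots,Y_B)$. The joint density $\varrho(\theta,Y)$ is the prior density times the product of the Gaussian densities of $Y_i-f_\theta(x_i)$.

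Let $\xi=\xi(Y)$ be the first suitable vector in a fixed ordering, and put $D_k=\sum_j\xi_j\,\partial/\partial\theta_{jk}$. For fixed $Y$, the operator $D_k$ has constant coefficients, and $D_kf_\theta$ is the $k$-th component of $H$. Both $\varrho$ and its first derivatives in $\theta$ vanish on the boundary of the parameter box. Integrating by parts in $\theta$, and then integrating over $Y$, gives
$$E\sum_k\big(\hat g_k-\partial_kf_\theta(0)\big)D_k\log\varrho=\Delta,\qquad E(D_k\log\varrho)^2=-E\,D_k^2\log\varrho,$$
where we may assume that the Bayes risk is finite. Moreover,
$$-\sum_kD_k^2\log\varrho=\frac1{\sigma^2}\sum_i|H(x_i)|^2+\sum_{j,k}\frac{\xi_j\pi^2}{2\gamma_j^2\cos^2(\pi\theta_{jk}/2\gamma_j)}.$$
Since $\xi_j\le1$, the expectation of the right side is at most $S/\sigma^2+n\pi^2\sum_j\gamma_j^{-2}$. The Cauchy–Schwarz inequality completes the proof. □

The polynomials in Lemma 3.2 may have arbitrarily large coefficients. The next lemma deals with this by compactness.

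**Lemma 4.2** *Let $\mathcal F$ stand for $\mathcal W$ or $\mathcal T$. Let $\psi$ be a profile with $\langle u,F\rangle\in\mathcal F_m(\Lambda^m)$ for all unit vectors $u$. If $S_\psi(\mathbf x)<S$ for every design, then*
$$R(\mathcal F_m(M),B)\ge(144nm)^{-1/m}\Lambda^{-2}(s/S)^{1-1/m}\,\Phi.$$

*Proof* Choose a countable dense set of pairs $(\alpha,Q)$ defining admissible fields. Let $(\alpha_j,Q_j)$, $j\ge1$, list each of these pairs infinitely often. Take a smooth, compactly supported $\chi$ that equals one on the unit ball, and put
$$G_0=F,\qquad G_j(x)=Q_j(x)\chi(x/\rho_j).$$
Because $\deg Q_j<m$, the derivatives of order $m$ of $G_j$ tend uniformly to zero as $\rho_j\to\infty$. Choose $\rho_j\ge j$ so large that $\langle u,G_j\rangle\in\mathcal W_m(4^{-j}\Lambda^m)$ for all unit $u$.

The fields $H_j=\alpha_jG_0+G_j$ have divergence $n$ at zero. They extend continuously to $\mathbb R^n\cup\{\infty\}$ with value zero at infinity. The open sets
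$$\Big\{\mathbf x:\sum_i|H_j(x_i)|^2<S\Big\}$$
cover $(\mathbb R^n\cup\{\infty\})^B$. Indeed, replace the infinite entries of $\mathbf x$ by zero, choose a listed pair whose sum of squares on that design is below $S$, and take an occurrence of this pair with $\rho_j$ exceeding all finite $|x_i|$. By compactness, the sets with $j\le J$ already cover, for some $J$.

Apply Lemma 4.1 with $\Delta=n$, $\gamma_j=2^j\gamma_0$ and $\gamma_0^2=4\pi^2nm\sigma^2/(3S)$. All $f_\theta$ belong to $\mathcal F_m(M_*)$, where $M_*=2\sqrt n\,\gamma_0\Lambda^m$. Hence
$$R(\mathcal F_m(M_*),B)\ge\frac m{m+1}\,\frac{n^2\sigma^2}{S}.$$
The substitution $f\mapsto f(\tau\,\cdot)$ shows that $R(\mathcal F_m(M),B)$ is proportional to $M^{2/m}$. Substitute $M_*$, and use $m/(m+1)\ge e^{-1/m}$ and $16\pi^2e/3<144$. □

It remains to find profiles for which $\Lambda$ is small.

**Lemma 4.3** *Let $0<\delta\le1/8$. There are profiles with $|\psi(t)|\le(\delta t)^{-2}$, with variation bounded by a constant $V_\delta$ independent of $m$, and with $\langle u,F\rangle\in\mathcal F_m(\Lambda^m)$ for all unit $u$, in the following cases:*

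(i) *$\mathcal F=\mathcal W$, for all $m$, with $\Lambda=1+2\delta$;*

(ii) *$\mathcal F=\mathcal T$, for all large $m$, with $\Lambda\to\dfrac{\pi}{2e}\,\dfrac{4^\delta}{1-2\delta}$ as $m\to\infty$.*

*Proof* (i) Take $\psi(t)=\sin t\,\big(\sin(\delta t)/(\delta t)\big)^2$. Its variation is finite because $\psi'(t)=O(t^{-2})$. The function $\psi(z)/z$ is even, entire and bounded by $e^{(1+2\delta)|z|}$. On any line parametrized by arc length, $\langle u,F\rangle$ is therefore entire of exponential type at most $1+2\delta$, and it is bounded by one for real arguments. Bernstein's inequality states that $\sup_{\mathbb R}|g'|\le\tau\sup_{\mathbb R}|g|$ for entire $g$ of exponential type at most $\tau$ (Ref. [20], Chap. 11). Apply it $m$ times.

(ii) Let $l$ be the least odd integer with $l\ge\delta m$, and put $k=m-2l$. For large $m$ we have $2k\ge m$. Define
$$\Omega(y)=\Big(\frac{T_l(y)}{ly}\Big)^2.$$
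From $|T_l(\sin\vartheta)|=|\sin l\vartheta|$ we get $\Omega(0)=1$ and $\Omega(y)\le\min\{1,(ly)^{-2}\}$ on $[-1,1]$. Put
$$\Psi(y)=\begin{cases}\Omega(y)\sin\varphi_k(y),&|y|\le1,\\ \Psi(\operatorname{sign}y)/y^2,&|y|>1,\end{cases}\qquad\psi(t)=\Psi(t/\lambda_k).$$
Then $\psi'(0)=1$. Since $\lambda_k\le m$, we also have $|\psi(t)|\le\min\{1,(\delta t)^{-2}\}$.

The zeros of $\Omega$ are $\pm\sin(j\pi/l)$ for $1\le j\le(l-1)/2$, and $\sin(j\pi/l)\ge2j/l$. As all zeros are real, $\Omega$ is unimodal between consecutive zeros and monotone beyond the last. Its variation on $[-1,1]$ is thus at most $2+\sum_jj^{-2}<4$. By (5), $\varphi_k'\le4\lambda_k$ on $[-\frac12,\frac12]$, and $\int_{\mathbb R}\varphi_k'=k\pi$. Therefore
$$V\le6+\int_{-1}^1\Omega\,\varphi_k'\le6+\frac{16\lambda_k}{l}+\frac{4\pi k}{l^2}\le6+\frac{29}{\delta}.$$

The polynomial $P=P_k\Omega$ is odd and has degree below $m$. For $|y|\le1$,
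$$|\Psi(y)-P(y)|\le\sqrt{1+y^{2k}}-1\le|y|^m.$$
For $|y|>1$, the bound $|T_l(y)|\le2^{l-1}|y|^l$ gives
$$|\Psi(y)-P(y)|\le1+\sqrt2\,4^{l-1}|y|^m\le4^l|y|^m.$$
Since $P$ is odd, $P(|x|/\lambda_k)\langle u,x\rangle/|x|$ belongs to $\Pi_{m-1}$. We may thus take $\Lambda=4^{l/m}(m!)^{1/m}/\lambda_k$, which has the stated limit. □

We can now prove the main result.

**Theorem 4.1** *Fix $n\ge1$. Let $d\ge1$ and $B\ge2dn$, let the noise be Gaussian, and put*
$$\Phi=nM^{1/d}\Big(\frac{n\sigma^2}{B-2dn+1}\Big)^{1-\frac1{2d}}.$$
*Write $R_{\mathcal W}=R(\mathcal W_{2d}(M),B)$ and $R_{\mathcal T}=R(\mathcal T_{2d}(M),B)$.*

(i) *There is $c_n>0$, depending only on $n$, such that*
$$c_n\Phi\le R_{\mathcal W}\le\frac{e^2}4\Phi,\qquad c_n\Phi\le R_{\mathcal T}\le\frac{4e^2}{\pi^2}\Phi.$$

(ii) *If $d\to\infty$ and $B-2dn\to\infty$, at any relative speed, then*
$$\frac{R_{\mathcal T}}\Phi\to\frac{4e^2}{\pi^2},\qquad\liminf\frac{R_{\mathcal W}}\Phi\ge1.$$

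(iii) *If $d\to\infty$ and $B/d\to\infty$, then $R_{\mathcal W}/\Phi\to1$.*

*The linear, nonsequential estimate (3) achieves all the upper bounds.*

*Proof* The upper bounds are those of Theorem 2.1.

(i) Take the profile of Lemma 4.3(i) with $\delta=1/8$. If $s\le m-n-2$, Lemma 3.2 gives $S_\psi(\mathbf x)\le s+n(3+V_\delta)$. Otherwise $m\le s+n+1$, and
$$S_\psi(\mathbf x)\le B\le s+n(s+n+1).$$
In both cases $S_\psi(\mathbf x)<C_ns$ for a constant $C_n\ge1$. The factor $(144nm)^{-1/m}$ is bounded below in terms of $n$. Lemma 4.2 therefore gives $R_{\mathcal T}\ge R_{\mathcal W}\ge c_n\Phi$.

(ii) Fix $\delta\in(0,1/8]$ and $\eta\in(0,1/6)$, and take either profile of Lemma 4.3. We claim that, for large $m$ and $s$, every design satisfies
$$S_\psi(\mathbf x)\le(1+\eta)(1+12n\eta)\,s.\tag{8}$$
If $s\le m-n-2$, this follows from Lemma 3.2. Otherwise we may assume $m\le2s$, so that $B\le(2n+1)s$. Apply Lemma 3.4 to $z_i=\delta\sqrt\eta\,x_i$.

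In the first alternative, take $H=F$. We have
$$|F(x_i)|^2\le\min\{1,(\delta|x_i|)^{-2}\}\le\frac{1+\eta}{1+|z_i|^2}.$$
Thus $\sum_i|H(x_i)|^2\le(1+\eta)(B-nm+6\eta nm)$, which gives (8).

In the second alternative, put $\tilde p(x)=p(\delta\sqrt\eta\,x)$ and $v=\nabla\tilde p(0)$. The polynomial field $H=n\tilde p\,v/|v|^2$ is admissible, and for large $m$,
$$\sum_i|H(x_i)|^2\le\frac{n^2B}{\delta^2\eta c^2m^2}\le s.$$
This proves (8).

Apply Lemma 4.2 with $S=(1+\eta)^2(1+12n\eta)s$. Let $m,s\to\infty$, then $\eta\to0$, and then $\delta\to0$. The factor $\Lambda^{-2}$ tends to $1$ for $\mathcal W$ and to $4e^2/\pi^2$ for $\mathcal T$.

(iii) Combine (ii) with Theorem 2.1(iii). □

## 5 Gridpoints versus Replicates for Infinitely Differentiable Functions

In this section bounds on all derivatives of even order are available, so that the order can be chosen to suit the budget. Let $M_0>0$ and $0<\tau_2\le\tau_4\le\cdots$. Define
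$$\mathcal C=\bigcap_{m=2,4,\dots}\mathcal W_m(M_0\tau_m^m),\qquad\tau(\varepsilon)=\inf_{m=2,4,\dots}\tau_m(M_0/\varepsilon)^{1/m}.$$

**Theorem 5.1** *For fixed $n$, $\sigma$ and $\mathcal C$, and Gaussian noise,*
$$R(\mathcal C,B)\sim\frac{n^2\sigma^2}{B}\,\tau\Big(\frac{n\sigma}{\sqrt B}\Big)^2\qquad(B\to\infty).$$

*Proof* Put $\varepsilon=n\sigma/\sqrt B$. For any fixed even $m_0$ and small $\varepsilon$, the terms with $m<m_0$ in the infimum exceed the term with index $m_0$. Hence, for fixed $L>1$, eventually $L^{-1/m_0}\tau(\varepsilon)\le\tau(L\varepsilon)\le\tau(\varepsilon)$. It follows that $\tau(L\varepsilon)\sim\tau(\varepsilon)$.

For the upper bound, let $m^*$ be the largest even integer not exceeding $\log^2B$, and let $m_B$ minimize the terms with $m\le m^*$. By the preceding observation, $m_B\to\infty$. For large $B$, all terms beyond $m^*$ are at least $\tau_{m^*}$, while $(M_0/\varepsilon)^{1/m^*}\to1$. The term with index $m_B$ is therefore asymptotic to $\tau(\varepsilon)$. Theorem 2.1(iii) with $m=m_B$ gives $R(\mathcal C,B)\le(1+o(1))\varepsilon^2\tau(\varepsilon)^2$.

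For the lower bound, put $\tau'=\tau(L\varepsilon)$. Apply Lemma 4.1 with $J=0$ and
$$G_0(x)=\sin(\tau'|x|)\,x/|x|,\qquad\gamma_0=L\varepsilon/\sqrt n,\qquad\Delta=n\tau',\qquad S=B.$$
As in Lemma 4.3(i), the directional derivatives of order $m$ of $f_\theta$ are bounded by $L\varepsilon(\tau')^m\le M_0\tau_m^m$. So $f_\theta\in\mathcal C$, and
$$R(\mathcal C,B)\ge\frac{\varepsilon^2\tau(L\varepsilon)^2}{1+\pi^2/L^2}.$$
Let $B\to\infty$ and then $L\to\infty$. □

Section 5 of Ref. [1] considers derivative bounds $a^m$ and arrives at an error of order $(\log B)/B$. Theorem 5.1 with $\tau_m=a$ removes the logarithm:
$$R(\mathcal C,B)\sim n^2a^2\sigma^2/B.$$
For the analytic bounds $M_0\,m!/\rho^m$, Stirling's formula gives $\tau(\varepsilon)\sim\rho^{-1}\log(1/\varepsilon)$, and hence
$$R(\mathcal C,B)\sim\frac{n^2\sigma^2\log^2B}{4\rho^2B}.$$

## 6 Comparison and Practical Aspects

The gain of (2) over (1) comes from the design and cannot be obtained by a better analysis of the equidistant scheme. In that scheme the weights at $\pm h$ have absolute value $d/((d+1)h)$, so the variance is at least $\sigma^2/(2Nh^2)$. The function $M(h/\pi)^m\sin(\pi x/h)$ belongs to $\mathcal W_m(M)$ and vanishes on the grid. For every $h$, the worst-case error for one partial derivative is therefore at least
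$$M^2\Big(\frac h\pi\Big)^{2m-2}+\frac{\sigma^2}{2Nh^2}\ge M^{2/m}\Big(\frac{\sigma^2}{2\pi^2N}\Big)^{1-1/m}.$$
For $N\ge2$ we have $2d(N-1)+1\ge dN$, so the ratio of this quantity to (2) is at least an absolute constant times $d$. For $N=1$, Theorem 4.1(i) shows that (1) is already of the best possible order.

As in Ref. [1], the step size uses $M$ and $\sigma$, and the grid widens with $d$. Our results do not cover evaluations confined to a fixed bounded region, and we do not claim that the lower bounds are uniform in $n$. For $\mathcal W_{2d}(M)$ with $B/d$ bounded, the exact constant remains open. As $d$ and $B-2dn$ tend to infinity, Theorem 4.1 places all limit points of $R_{\mathcal W}/\Phi$ between $1$ and $e^2/4<1.85$.
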